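# The Parametric Bootstrap Is Valid up to a Constant Factor for Every Statistic in Regular Models, with Application to FDR Calibration in Differential Expression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential expression (DE) analysis tests thousands of genes at very small significance levels, with statistics whose null distributions are obscured by shrinkage and filtering. Nullstrap-DE calibrates such statistics against data simulated from a fitted null model, that is, by a parametric bootstrap. We show that in regular models, simulating from the null maximum likelihood estimate costs only a constant factor, whatever the statistic. If the observed information for the $d$ nuisance parameters always lies between $J/\kappa$ and $J$ for a fixed matrix $J$, then the bootstrap $p$-value satisfies
$$\mathbb P(\hat P\le\alpha)\le(d+2)(4\kappa/3)^{d/2}\,\alpha$$
for every statistic, level and sample size. The base $4/3$ is optimal. A factor depending only on $d$ also holds in every full exponential family with a log-concave sufficient statistic. We then treat the negative binomial model with covariates and unknown dispersions, assuming known size factors, a regular design and compact parameter sets. Up to an additive error exponentially small in the sample size $n$, the bound holds with $\kappa$ arbitrarily close to one, pooling synthetic data across genes has the sharp limiting factor $2^{d/2}$, and a rejection-sampling step lowers both factors to $1+\varepsilon$. For $p$ independent genes, this yields an add-on for any DE pipeline. Its false discovery rate (FDR) at target $q$ is $O(q)$ for all $n$ and $p$, and is at most $(1+\varepsilon)q+O(pe^{-cn})$.

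## 1 Introduction

DE analysis asks which genes change in expression between conditions. The standard tools, DESeq2 [1] and edgeR [2], fit a negative binomial generalized linear model (NB-GLM) to each gene. Their statistics pass through dispersion shrinkage, outlier rules and filters, and their FDR can exceed its target [3].

Jiang, Wang and Li [4], building on Nullstrap [5], proposed a general remedy called Nullstrap-DE. It simulates each gene from a fitted null model, applies the chosen "parent" method to the synthetic data, and uses the result to set the threshold. The attraction is that nobody has to derive the null distribution of the statistic. However, the supporting theory covers the Wald statistic, and it assumes that synthetic statistics exceed a threshold almost as often as real null statistics do. The central question therefore remains: can a fitted null model replace the true one for an arbitrary statistic, far into the tails?

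Classical bootstrap theory does not answer this question. It gives high accuracy for asymptotic pivots [6–8], and asymptotic validity at a fixed level for asymptotically normal statistics [9]. For other statistics, plug-in critical values can be invalid even in large samples [10]. Nor do the synthetic data approach the real data in distribution, because an estimate refitted to them has twice the original variance [11].

Other methods obtain guarantees by changing the procedure or the setting. One can maximize the $p$-value over a confidence set for the nuisance parameters [12]. Approximate co-sufficient sampling handles arbitrary statistics, but its additive error can dwarf a genome-wide significance level [13]. The permuted score test is exact when treatment is unconfounded [14]. Finite-sample FDR bounds for pooled calibration require a group invariance or $p$-values that are already valid on average [15, 16]. Posterior predictive $p$-values are valid up to a factor of two on average over the prior [17]. To our knowledge, no constant-factor bound has been available for the ordinary parametric bootstrap, uniformly over statistics and levels, at a fixed parameter value.

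We prove such a bound under a curvature condition on the likelihood, and also for log-concave exponential families. Neither result uses a distributional approximation or any property of the statistic. For a regular NB-GLM with known size factors, we determine how the factor grows with the number of nuisance parameters, and we show how to remove it in large samples. For independent genes, the resulting FDR bounds need no assumption on the DE genes and allow the parent to share information across genes in any way.

The main proof combines a pairwise comparison, similar to the tournament argument for the jackknife+ [18], with a lower bound on the energy of a Gaussian kernel. Our rejection-sampling step is a variant of the conditioning idea in [13]; what is new is its multiplicative guarantee. The add-on uses the stopping rule of Barber and Candès [19] and hides synthetic nulls among real observations, as BONuS does [20]. Likelihood-ratio bounds were converted into FDR bounds for knockoffs in [21].

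Section 2 defines the procedures and Section 3 states the results. All proofs are in the Supplementary Methods.

## 2 Methods

### 2.1 NB-GLM for DE Analysis

The data are counts for $p$ genes in $n$ samples. For a non-DE (null) gene, the entries of its count vector $Y$ are independent, with
$$Y_i\sim\mathrm{NB}(\mu_i,\phi),\qquad \log\mu_i=\log s_i+z_i^\top\gamma,\qquad \operatorname{Var}Y_i=\mu_i+\phi\mu_i^2 .$$
Here $s_i$ is a size factor, and $z_i$ contains an intercept and the covariates. Each null gene has its own unknown parameter $\theta=(\gamma,\phi)\in\mathbb R^d$. The DE genes may have any distribution.

**Assumption 1 (Regular NB-GLM).** The size factors are known. For a constant $L$, we have $|\log s_i|\le L$, $|z_i|\le L$ and $n^{-1}\sum_i z_iz_i^\top\succeq I/L$. The null model is fitted over a compact convex set $\Theta\subset\mathbb R^{d-1}\times(0,\infty)$. The true parameters of null genes lie in a compact subset $\Theta_0$ of the interior of $\Theta$.

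### 2.2 Synthetic Null Data and Calibration

The following definitions apply to any null model $\{\mathbb P_\theta\}$ with positive densities $f_\theta$. Write $\ell_y(\theta)=\log f_\theta(y)$, and let $\hat\theta(y)$ be the maximum likelihood estimate (MLE) under the null. A *generator* draws synthetic data $\tilde Y$ given $Y$.

**Definition 1 (Generators).** The *plug-in generator* draws $\tilde Y\sim\mathbb P_{\hat\theta(Y)}$.

The *matched generator* has tuning parameters $\delta,w\in(0,1/2]$. Tile $\mathbb R^d$ by cubes of side $\delta/\sqrt n$. Let $Q$ be the cube containing $\hat\theta(Y)$, and let $\theta_Q$ be the point of $\Theta$ nearest its center. With probability $w$, use the plug-in generator. Otherwise, draw from $\mathbb P_{\theta_Q}$ until $\hat\theta(\tilde Y)\in Q$.

*Gene-wise calibration* of a statistic $T$ uses the $p$-value
$$\hat P=\mathbb P\{T(\tilde Y)\ge T(Y)\mid Y\}.$$
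*Pooled calibration* compares each real statistic with the synthetic statistics of all genes. It depends on the marginal density $\bar f_\theta$ of $\tilde Y$ when $Y\sim\mathbb P_\theta$.

**Definition 2 (Validity and domination).** Let $C\ge1$ and $\eta\ge0$. A generator is *$(C,\eta)$-valid* at $\theta$ if
$$\mathbb P_\theta(\hat P\le\alpha)\le C\alpha+\eta\quad\text{for every statistic }T\text{ and every }\alpha\in[0,1].$$
It is *$(C,\eta)$-dominating* at $\theta$ if $f_\theta\le C\bar f_\theta$ on a set of $\mathbb P_\theta$-probability at least $1-\eta$.

Algorithm 1 is a pooled procedure for parents that share information across genes.

**Algorithm 1: An add-on for an arbitrary parent method**

*Input:* count matrix, parent method, generator, fraction $\lambda\in(0,1)$, target level $q$.

1. Mark each gene independently with probability $\lambda$.
2. Replace the counts of each marked gene by a draw from the generator.
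3. Run the parent once on the new matrix, without revealing the marks, to rank the genes.
4. Let $M_k$ and $U_k$ be the numbers of marked and unmarked genes among the top $k$. Find the largest $k$ such that
$$\frac{1-\lambda}{\lambda}\cdot\frac{1+M_k}{\max(U_k,1)}\le q .$$

*Output:* the unmarked genes among the top $k$, or no genes if no $k$ qualifies.

## 3 Results

### 3.1 The Plug-in Bootstrap Loses at Most a Constant Factor

Define
$$B_d=\min_{0<t<1/2}\frac{2(1-t)^2}{(1-2t)\{t(2-t)\}^{d/2}} .$$
We will show that $B_d\le(d+2)(4/3)^{d/2}$, and that $B_1\le3.41$, $B_2\le4.81$ and $B_3\le6.44$.

**Theorem 1.** Fix $\theta\in\mathbb R^d$, an open convex parameter set $\mathcal U\ni\theta$, a positive definite matrix $J$, a number $\kappa\ge1$ and an event $G$. Suppose that for every $y\in G$, the function $\ell_y$ is $C^2$ on $\mathcal U$, the MLE $\hat\theta(y)$ lies in $\mathcal U$, and
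$$J/\kappa\preceq-\nabla^2\ell_y\preceq J\quad\text{on }\mathcal U .$$
Then for every statistic and every $\alpha$, the plug-in $p$-value satisfies
$$\mathbb P_\theta(\hat P\le\alpha)\le B_d\,\kappa^{d/2}\alpha+\mathbb P_\theta(G^c).$$
In the model $Y\sim N(\theta,I_d)$, where $\kappa=1$ and $G^c=\emptyset$, the factor cannot be smaller than $\max\{2,(4/3)^{(d-1)/2}\}$.

For example, consider linear regression with a full-rank design and a known noise density $e^{-V}$ satisfying $I/\kappa\preceq\nabla^2V\preceq I$. Theorem 1 then applies with no additive term. The next result allows unbounded curvature.

**Theorem 2.** Suppose the null model is a full $d$-parameter exponential family whose sufficient statistic has a log-concave Lebesgue density on $\mathbb R^d$. Then the plug-in generator is $(C_d,0)$-valid at every $\theta$, where $C_d$ depends only on $d$.

This covers the Gaussian linear model with unknown variance, for any design with at least two residual degrees of freedom.

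**Remark 1 (Finitely many draws).** Validity carries over to the Monte Carlo $p$-value $(1+\#\{b:T(\tilde Y_b)\ge T(Y)\})/(m+1)$ from $m$ draws. Given $Y$, it is at most $k/(m+1)$ with the probability that the $k$th smallest of $m$ independent uniforms exceeds $\hat P$. That order statistic has mean $k/(m+1)$, so the same $(C,\eta)$ applies.

**Remark 2 (What is needed).** Some regularity is necessary. For one gamma observation with known shape $r$ and unknown scale, the statistic $T(Y)=Y$ has a constant $\hat P$, which tends to zero as $r\to0$.

Fitting under the null also matters. Let $Y_0,Y_1$ be independent $N(\theta,1)$ variables, and simulate from the control-only estimate $Y_0$. Let $T$ indicate the unit square centered at $(-a,a)$. At $\theta=0$ this square has probability $e^{-a^2+O(a)}$, while $\hat P=e^{-2a^2+O(a)}$ on it. The error rate at level $\alpha$ can thus be $\alpha^{1/2+o(1)}$.

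### 3.2 Calibration Factors for the NB-GLM

**Theorem 3.** Under Assumption 1, for every $\varepsilon>0$ there are $A,c>0$ such that the following hold with $\eta_n=Ae^{-cn}$, for all $n$ and all $\theta\in\Theta_0$.

(a) The plug-in generator is $((1+\varepsilon)B_d,\eta_n)$-valid.

(b) The plug-in generator is $((1+\varepsilon)2^{d/2},\eta_n)$-dominating. It is also $(C_0,0)$-dominating, for a constant $C_0$ independent of $n$.

(c) For suitable $\delta$ and $w$, the matched generator is $(1+\varepsilon,\eta_n)$-valid, $(1+\varepsilon,\eta_n)$-dominating and $(C_0/w,0)$-dominating.

(d) With any additive term that vanishes as $n\to\infty$, the validity factor of the plug-in generator is at least $\max\{2,(4/3)^{(d-1)/2}\}$, and its domination factor is at least $2^{d/2}$.

All constants and tuning parameters depend only on $\varepsilon$, $L$, $\Theta$ and $\Theta_0$.

For a comparison without covariates, $d=2$. The limiting worst-case factor is then exactly $2$ for pooled calibration, and between $2$ and $4.81$ for gene-wise calibration.

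### 3.3 FDR Control for Arbitrary Parent Methods

Call a family of statistics *separable* if $T_j$ depends only on the counts of gene $j$.

**Theorem 4.** Suppose the genes are independent, and their synthetic data are drawn independently.

(a) Suppose the generator is $(C,\eta)$-valid for every null gene, and the statistics are separable. Then the Benjamini–Hochberg procedure [22] at level $q$, applied to the gene-wise $p$-values, has $\mathrm{FDR}\le Cq+p\eta$.

(b) Suppose the generator is $(C,\eta)$-dominating for every null gene, and the statistics are separable. Report the genes with $T_j(Y_j)\ge\tau$, where $\tau$ is any data-dependent threshold satisfying the Nullstrap-DE criterion
$$\#\{j:T_j(\tilde Y_j)\ge\tau\}\le q\max(\#\{j:T_j(Y_j)\ge\tau\},1).$$
If there are $R$ discoveries, $V$ of them false, then for every $\varepsilon>0$,
$$\mathbb E\,[V-(1+\varepsilon)CqR]_+\le c_\varepsilon C+2p\eta ,$$
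where $c_\varepsilon$ depends only on $\varepsilon$.

(c) Suppose the generator is $(C,\eta)$-dominating for every null gene. Then Algorithm 1 has $\mathrm{FDR}\le Cq+p\eta$ for every parent, separable or not.

Theorems 3(c) and 4(c) give the following.

**Corollary 1.** Under Assumption 1 and independence of genes, Algorithm 1 with the matched generator of Theorem 3(c) satisfies
$$\mathrm{FDR}\le\min\{(C_0/w)\,q,\ (1+\varepsilon)q+Ape^{-cn}\}$$
for every parent, all $n$ and $p$, and any number and distribution of DE genes.

**Remark 3 (Power).** Dividing $q$ by a constant does not affect the detection of clear signals. Suppose a separable statistic exceeds a threshold with probability tending uniformly to one for $p_1\to\infty$ DE genes, and with probability $o(p_1/p)$ uniformly over $\Theta$. With the plug-in generator, only $o_{\mathbb P}(p_1)$ marked genes exceed that threshold. At any fixed $q$ and $\lambda$, Algorithm 1 therefore reports a fraction $1-\lambda-o_{\mathbb P}(1)$ of the DE genes.

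## 4 Discussion

In regular models, the parametric bootstrap can fail for an ill-behaved statistic, but only by a factor determined by the likelihood. Shrinkage, pretesting and model selection inside the statistic cannot push the error beyond that factor. This supports the premise of Nullstrap-DE that the parent can be treated as a black box.

The procedures analyzed here differ from the implementation in [4] in two ways. The generator uses the unshrunken MLE under the null. The synthetic statistic is also recomputed in full, including its dispersion estimate.

The NB-GLM results assume known size factors and a correct model for null genes, and the FDR results assume independent genes. The constants $C_0$, $A$ and $c$ are not explicit, and the factor $1+\varepsilon$ is a large-sample guarantee. We have not determined the exact gene-wise factor: our upper and lower bounds differ by a factor of order $d$.

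## S1 Supplementary Methods

### S1.1 Proof of Theorem 1

#### Auxiliary Lemmas

For two data sets $y$ and $y'$, define
$$\Lambda(y,y')=\frac{f_{\hat\theta(y)}(y')}{f_\theta(y')},\qquad M(y,y')=\min\{\Lambda(y,y'),\Lambda(y',y)\}.$$
Lemma 1 removes the statistic from the problem, leaving only the energy of the kernel $M$. Lemma 2 bounds that energy.

**Lemma 1.** Suppose $\iint M\,d\nu\,d\nu\ge1/b$ for every probability measure $\nu$ on $G$. Then $\mathbb P_\theta(G\cap\{\hat P\le\alpha\})\le2b\alpha$ for every statistic.

*Proof.* Let $E=G\cap\{\hat P\le\alpha\}$, and assume $\mathbb P_\theta(E)>0$. For $y\in E$,
$$\alpha\ge\hat P(y)\ge\int_E\mathbf 1\{T(y')\ge T(y)\}\,M(y,y')\,\mathbb P_\theta(dy').$$
Integrate over $y\in E$. The kernel $M$ is symmetric, and at least one of $T(y')\ge T(y)$ and $T(y)\ge T(y')$ holds. Hence
$$\alpha\,\mathbb P_\theta(E)\ge\frac12\iint_{E\times E}M\,d\mathbb P_\theta\,d\mathbb P_\theta\ge\frac{\mathbb P_\theta(E)^2}{2b}.\qquad\square$$

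**Lemma 2.** For $\kappa\ge1$ and every probability measure $\nu$ on $\mathbb R^d$,
$$\mathcal E:=\iint\exp\Big\{\frac{\min(|x|^2,|x'|^2)}{2\kappa}-\frac{|x-x'|^2}{2}\Big\}\,\nu(dx)\,\nu(dx')\ge\frac{2}{B_d\,\kappa^{d/2}} .$$

*Proof.* Fix $t\in(0,1/2)$ and put $\tau=t/\kappa$. Let $\varphi_\tau$ be the $N(0,\tau I)$ density. For a finite measure $\mu$ with Fourier transform $\hat\mu$, Cauchy–Schwarz gives
$$\Big(\int e^{-\tau|x|^2/2}d\mu\Big)^2=\Big|\int\hat\mu\,\varphi_\tau\Big|^2\le\int\frac{\varphi_\tau^2}{\varphi_1}\cdot\int|\hat\mu|^2\varphi_1=\{\tau(2-\tau)\}^{-d/2}\iint e^{-|x-x'|^2/2}\,d\mu\,d\mu. \tag{S1}$$

Write $a=a(x)=|x|^2/(2\kappa)$ and $a'=a(x')$, so that $e^{-\tau|x|^2/2}=e^{-ta}$. We have
$$e^{\min(a,a')}=\int_0^\infty e^{-u}\,e^{a}\mathbf 1\{a\le u\}\,e^{a'}\mathbf 1\{a'\le u\}\,du .$$
Apply (S1) to $d\mu=e^a\mathbf 1\{a\le u\}\,d\nu$ for each $u$. This gives
$$\mathcal E\ge\{\tau(2-\tau)\}^{d/2}\int_0^\infty e^{-u}m(u)^2\,du,\qquad m(u)=\int e^{(1-t)a}\mathbf 1\{a\le u\}\,d\nu .$$

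By Fubini's theorem, $\int_0^\infty e^{-(1-t)u}m(u)\,du=1/(1-t)$. Since $\int_0^\infty e^{-(1-2t)u}du=1/(1-2t)$, a second use of Cauchy–Schwarz gives
$$\int_0^\infty e^{-u}m(u)^2\,du\ge\frac{1-2t}{(1-t)^2}.$$
Finally, use $\tau(2-\tau)\ge t(2-t)/\kappa$ and optimize over $t$. $\square$

#### Proof of Theorem 1

*Upper bound.* For $y,y'\in G$, put $x=J^{1/2}(\hat\theta(y)-\theta)$, and define $x'$ likewise. The gradient of $\ell_{y'}$ vanishes at $\hat\theta(y')$. Taylor's theorem at that point gives
$$\ell_{y'}(\hat\theta(y'))-\ell_{y'}(\theta)\ge\frac{|x'|^2}{2\kappa},\qquad \ell_{y'}(\hat\theta(y'))-\ell_{y'}(\hat\theta(y))\le\frac{|x-x'|^2}{2}.$$
Subtracting, we get $\log\Lambda(y,y')\ge|x'|^2/(2\kappa)-|x-x'|^2/2$. Thus $M$ is at least the kernel in Lemma 2, and Lemma 1 gives the claim.

*Size of $B_d$.* Taking $t=(d+1)/(2d+6)$ gives
$$B_d\le\frac{(d+5)^2}{4(d+3)}\Big(1+\frac{4d+16}{3d^2+14d+11}\Big)^{d/2}\Big(\frac43\Big)^{d/2}.$$
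For $d=1,2,3$, the right side is below $3.41$, $4.81$ and $6.44$, each less than $(d+2)(4/3)^{d/2}$. For $d\ge4$, the middle factor is at most $e^{2/3}<2$, and $(d+5)^2\le2(d+2)(d+3)$.

*Lower bound.* Let $Y\sim N(\theta,I_d)$ with true value $\theta=0$, so that $\hat\theta=Y$. The first coordinate of $Y$ has $\hat P\equiv1/2$, so the factor is at least $2$.

Next let $T$ indicate the shell $E=\{s\le|y|^2\le s+h\}$, and take $\alpha=\sup_{y\in E}\mathbb P_y(E)$. Then $\hat P\le\alpha$ on $E$. Let $F(s)=\mathbb Ee^{sU_1}$, where $U$ is uniform on the unit sphere. Since $f_y(y')/f_0(y')=\exp(y^\top y'-|y|^2/2)$,
$$\mathbb P_0(E)/\alpha\to e^{s/2}/F(s)\quad\text{as }h\to0 .$$

The function $F$ satisfies $F''+(d-1)F'/s=F$. Also, $g=F'/F$ increases from $0$ to $1$. Therefore $0\le g'=1-g^2-(d-1)g/s$, which implies $g^{-1}(u)\ge(d-1)u/(1-u^2)$. It follows that
$$\sup_{s>0}\{s/2-\log F(s)\}=\int_0^{1/2}g^{-1}(u)\,du\ge\frac{d-1}{2}\log\frac43.\qquad\square$$

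### S1.2 Proof of Theorem 2

Let $S$ be the sufficient statistic, and shift the natural parameter so that the true value is $0$. Let $\psi(\theta)=\log\mathbb E_0e^{\theta^\top S}$, and let $\psi^*$ be its convex conjugate. Log-concave densities have exponential tails, so the domain of $\psi$ is open. Hence the MLE is $\nabla\psi^*(S)$ on the almost sure event $G$ that $S$ lies in the interior of its support [23, Chapter 9].

Write $\|v\|_s^2=v^\top\nabla^2\psi^*(s)v$. We use two published facts.

- Every centered log-concave variable $W$ satisfies $|\mathbb EW^3|\le2(\mathbb EW^2)^{3/2}$ [24]. Thus $\psi$, and hence $\psi^*$, is self-concordant. By [25, §5.1], if $r=\|s'-s\|_s<1$, then $s'$ is in the domain of $\psi^*$, $\|v\|_{s'}\le\|v\|_s/(1-r)$, and
$$\psi^*(s')-\psi^*(s)-\nabla\psi^*(s)^\top(s'-s)\le-r-\log(1-r).$$
- A log-concave density with mean zero and identity covariance is at least $2^{-8d}$ on the centered ball of radius $1/9$ [26, Theorem 5.14].

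For $s=S(y)$ and $s'=S(y')$, we have
$$\log\Lambda(y,y')=\psi^*(s)+\nabla\psi^*(s)^\top(s'-s).$$
Define the ellipsoid $E_u=\{s:\|s-u\|_u\le1/9\}$. If $s$ and $s'$ lie in a common $E_u$, then $\|s'-s\|_s\le1/4$, and so $\log\Lambda(y,y')\ge\psi^*(s')-1$. By symmetry,
$$M(y,y')\ge\exp[\min\{\psi^*(s),\psi^*(s')\}-1]. \tag{S2}$$

Let $\pi(s)=\mathbb P_0(s\in E_S)$. The event in this definition contains $\{\|S-s\|_s\le1/10\}$. Under the parameter $\nabla\psi^*(s)$, the vector $\nabla^2\psi^*(s)^{1/2}(S-s)$ is log-concave, with mean zero and identity covariance. Under that parameter, the half-ellipsoid
$$\{\|S-s\|_s\le1/10,\ \nabla\psi^*(s)^\top(S-s)\le0\}$$
therefore has probability at least some $c_d>0$. On this set, $f_0/f_{\nabla\psi^*(s)}\ge e^{-\psi^*(s)}$. Hence $\pi(s)\ge c_de^{-\psi^*(s)}$.

Put $h_u(s)=\mathbf 1\{s\in E_u\}/\pi(s)$, so that $\mathbb E_0h_S(s)=1$. The quantity $\mathbb E_0[h_S(s)h_S(s')]$ is at most $1/\max\{\pi(s),\pi(s')\}$, and it vanishes unless $s$ and $s'$ lie in a common $E_u$. By (S2), it is at most $(e/c_d)M(y,y')$. For any probability measure $\nu$ on $G$, Jensen's inequality now gives
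$$1\le\mathbb E_0\Big(\int h_S(S(y))\,\nu(dy)\Big)^2\le\frac e{c_d}\iint M\,d\nu\,d\nu .$$
Lemma 1 proves the theorem with $C_d=2e/c_d$. $\square$

### S1.3 Proof of Theorem 3

In this section, $C$ and $c$ denote positive constants independent of $n$, the design and $\theta$. Let $J=J(\theta)$ be the Fisher information, and define the standardized estimate and score
$$x(y)=J^{1/2}(\hat\theta(y)-\theta),\qquad \xi(y)=J^{-1/2}\nabla\ell_y(\theta),\qquad X=x(Y).$$

#### Auxiliary Lemma

**Lemma 3.** Under Assumption 1, the following hold.

(i) We have $cnI\preceq J\preceq CnI$, the map $\theta\mapsto J(\theta)/n$ is Lipschitz, and $\|\nabla^2\ell_y\|\le C(n+|y|_1)$ on $\Theta$.

(ii) For every $\delta\in(0,1/2]$ there is $\rho>0$ such that the event
$$G=\{|\hat\theta-\theta|<\rho,\ \ (1-\delta)J\preceq-\nabla^2\ell_Y(\theta')\preceq(1+\delta)J\text{ for all }|\theta'-\theta|<\rho\}$$
satisfies
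$$\mathbb P_{\vartheta}(G^c)+\mathbb P_{\vartheta}(|\hat\theta-\vartheta|\ge\rho/4)\le C_\delta e^{-c_\delta n}\quad\text{whenever }|\vartheta-\theta|\le\rho/2 .$$
On $G$, we have $|\xi-x|\le\delta|x|$.

(iii) Under $\mathbb P_\theta$, $X$ converges in law to $N(0,I)$, uniformly over designs and over $\theta$ in compact subsets of the interior of $\Theta$.

*Proof.* Put $r=1/\phi$ and $\pi_i=\phi\mu_i/(1+\phi\mu_i)$. Sample $i$ contributes
$$\sum_{k=0}^{y_i-1}\log(r+k)-\log y_i!+y_i\log\pi_i-r\log(1+\phi\mu_i) \tag{S3}$$
to the log-likelihood. Its derivatives of orders one to three are bounded by $C(1+y_i)$ on $\Theta$, and the $Y_i$ are uniformly sub-exponential.

The matrix $J$ is block diagonal, with $\gamma$-block $\sum_iz_iz_i^\top\mu_i/(1+\phi\mu_i)$. Its $\phi$-entry is a sum of $n$ values of a positive continuous function of $(\mu_i,\phi)$ on a compact set. These facts prove (i).

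For (ii), apply Bernstein's inequality to $\sum_iY_i$ and on a fixed finite net of $\Theta$. For any $b>0$, it follows that log-likelihood differences and Hessians are within $bn$ of their means, uniformly on $\Theta$, except with probability $C_be^{-c_bn}$.

The $\mathbb P_\vartheta$-mean of $-\nabla^2\ell_Y(\theta')$ is within $C\rho n$ of $J$. This gives the Hessian bounds when $\rho$ is small; we also take $2\rho<\operatorname{dist}(\Theta_0,\partial\Theta)$.

If $|\theta'-\vartheta|\ge\rho/4$, then by Assumption 1 the corresponding values of $(\log\mu_i,\phi)$ differ by at least $c\rho$ in a fixed positive fraction of the samples. By compactness, the Kullback–Leibler divergence is then at least $c_\rho n$. Together with the uniform concentration, this gives the bound on $\hat\theta$.

On $G$, the score equation reads $\xi=Hx$, where $H$ is a standardized average Hessian with $\|H-I\|\le\delta$. This completes (ii). Since $\delta$ is arbitrary, (iii) follows from Lyapunov's central limit theorem for $\xi(Y)$. $\square$

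#### Proof of Theorem 3

Claims involving $\eta_n$ need proof only for large $n$, because $A$ can be increased.

**(a)** Apply Theorem 1 to the event $G$, with matrix $(1+\delta)J$ and $\kappa=(1+\delta)/(1-\delta)$. Then take $\delta$ small.

**(b)** For the plug-in generator and fixed $y$,
$$\bar f_\theta(y)/f_\theta(y)=\mathbb E_\theta\exp\{\ell_y(\theta+J^{-1/2}X)-\ell_y(\theta)\}.$$
By Lemma 3(iii), there is $c_0=c_0(d)>0$ such that, for large $n$,
$$\mathbb P_\theta(v^\top X\ge1,\ |X|\le2)\ge c_0\quad\text{for all unit vectors }v. \tag{S4}$$

*Typical $y$.* Fix $K\ge2$. For $y\in G$ and large $n$, Taylor's theorem at $\theta$ and (S4) give
$$\frac{\bar f_\theta(y)}{f_\theta(y)}\ge\Psi_n(\xi):=\mathbb E_\theta\big[e^{\xi^\top X-(1+\delta)|X|^2/2};\,|X|\le K\big]\ge c_0e^{|\xi|-3},\qquad \xi=\xi(y). \tag{S5}$$
On bounded sets, $\Psi_n$ converges uniformly to its Gaussian counterpart $\Psi$. The function $\Psi$ is even and convex, so its minimum is $\Psi(0)\le1$. For large $|\xi|$, the right side of (S5) exceeds one. Hence $\inf_\xi\Psi_n(\xi)\ge\Psi(0)-o(1)$. As $K\to\infty$, $\Psi(0)\to(2+\delta)^{-d/2}$. This proves the first claim.

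*All $y$, large $n$.* The score for the intercept is $\sum_i(y_i-\mu_i)/(1+\phi\mu_i)$, so $|y|_1\le C(n+\sqrt n|\xi|)$. By Lemma 3(i), for $|u|\le2$,
$$\ell_y(\theta+J^{-1/2}u)-\ell_y(\theta)\ge\xi^\top u-C_1(1+|\xi|/\sqrt n).$$
When $\sqrt n\ge C_1$ and $\xi^\top u\ge|\xi|$, the right side is at least $-C_1$. By (S4), $\bar f_\theta(y)\ge c_0e^{-C_1}f_\theta(y)$ for every $y$.

*All $y$, bounded $n$.* The case $y=0$ holds because $f_{\theta'}(0)$ is bounded below on $\Theta$. For $y\ne0$, put $g(\theta')=\sum_i(y_i/|y|_1)\log\pi_i(\theta')$. By (S3), uniformly on $\Theta$,
$$\ell_y(\theta')=|y|_1\,g(\theta')+O(\log(2+|y|_1)).$$
Raising the intercept increases every $\pi_i$, so $\max_\Theta g\ge g(\theta)+2c$.

Let $y^\circ=\lfloor Ny/|y|_1\rfloor$. Then $\ell_{y^\circ}=Ng+O(\log N)$. For a large fixed $N$, it follows that $g(\hat\theta(y^\circ))\ge g(\theta)+c$. Consequently,
$$\ell_y(\hat\theta(y^\circ))-\ell_y(\theta)\ge c|y|_1-C\log(2+|y|_1)\ge-C' .$$
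Also, $f_\theta(y^\circ)$ is bounded below because $|y^\circ|_1\le N$. The inequality $\bar f_\theta(y)\ge f_\theta(y^\circ)f_{\hat\theta(y^\circ)}(y)$ completes the proof of (b).

**(c)** The $(C_0/w,0)$ claim follows from (b). For the other claims, use the same $\delta$ in Lemma 3 and Definition 1.

Call a cube $Q$ *inner* if all its points lie within $\rho/2$ of $\theta$. Write $D_Q=\{y:\hat\theta(y)\in Q\}$ and $x_Q=J^{1/2}(\theta_Q-\theta)$. Let $G'$ be the union of the sets $D_Q\cap G$ over inner cubes. By Lemma 3(ii), $\mathbb P_\theta(G')\ge1-\eta_n$.

Fix an inner cube $Q$. For $y\in D_Q\cap G$, we have $|x(y)-x_Q|\le C\delta$. Taylor's theorem at $\hat\theta(y)$ gives
$$\Big|\log\frac{f_{\theta_Q}(y)}{f_\theta(y)}-\frac{|x_Q|^2}{2}\Big|\le\Delta_Q:=C_2\delta(1+|x_Q|^2),$$
where $C_2$ does not depend on $\delta$.

By Lemma 3(iii), $\mathbb P_{\theta_Q}(D_Q)$ is bounded below for fixed $\delta$ and large $n$. By Lemma 3(ii), $\mathbb P_{\theta_Q}(G^c)\to0$. Thus, for large $n$,
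$$\mathbb P_{\theta_Q}(D_Q)\le e^{\Delta_Q}\,\mathbb P_{\theta_Q}(D_Q\cap G)\le e^{|x_Q|^2/2+2\Delta_Q}\,\mathbb P_\theta(D_Q\cap G).$$
Combining the last two displays,
$$\frac{f_{\theta_Q}(y)}{\mathbb P_{\theta_Q}(D_Q)}\ge e^{-3\Delta_Q}\frac{f_\theta(y)}{\mathbb P_\theta(D_Q\cap G)}\qquad\text{for }y\in D_Q\cap G. \tag{S6}$$

*Validity.* By (S6), on $D_Q\cap G$ the value $\hat P$ is at least $(1-w)e^{-3\Delta_Q}$ times the exact $p$-value under $\mathbb P_\theta(\cdot\mid D_Q\cap G)$. Summing over inner cubes,
$$\mathbb P_\theta(G'\cap\{\hat P\le\alpha\})\le\frac{\alpha}{1-w}\,\mathbb E_\theta\big[e^{C\delta(1+|X|^2)};G\big]. \tag{S7}$$

To bound this expectation, tile $\mathbb R^d$ by unit cubes $Q_1$. If $y,y'\in G$ have $x(y),x(y')\in Q_1$, Taylor's theorem gives $\log\Lambda(y,y')\ge|x(y')|^2/4-d$. Integrating over $y'$ yields
$$\mathbb E_\theta[e^{|X|^2/4};\,G,\ X\in Q_1]\le e^d .$$
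Hence $\mathbb E_\theta[e^{|X|^2/8};G]\le e^d\sum_{Q_1}\sup_{x\in Q_1}e^{-|x|^2/8}$, which is finite and depends only on $d$. Since $e^{tu}\le1+te^u$ for $t\in[0,1]$, the expectation in (S7) is at most $1+C\delta$ for small $\delta$.

*Domination.* Let $y\in D_Q\cap G$ for an inner cube $Q$. If $|x(y)|\le K$, then (S6) shows that the matched generator has
$$\bar f_\theta(y)\ge(1-w)\,e^{-C\delta(1+K^2)}f_\theta(y).$$
If $|x(y)|>K$, then $|\xi(y)|\ge K/2$. By (S5), the plug-in component alone gives $\bar f_\theta(y)\ge wc_0e^{K/2-3}f_\theta(y)$.

Choose $w$ small, then $K$ with $wc_0e^{K/2-3}\ge1$, and then $\delta$ small. Both factors are now at most $1+\varepsilon$.

**(d)** Use the plug-in generator. By Lemma 3(i) and (iii), the conditional law of $x(\tilde Y)-X$ given $Y$ converges to $N(0,I)$ in probability. The convergence is uniform over convex sets, and hence over shells.

Apply the two statistics from the lower bound of Theorem 1 to $x(Y)$. Their $p$-values converge to the Gaussian ones. Taking fixed levels slightly above those used there gives the same lower bounds.

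For domination, note that $x(\tilde Y)$ converges marginally to $N(0,2I)$. The limiting ratio $\mathbb P(|X|\le h)/\mathbb P(|x(\tilde Y)|\le h)$ tends to $2^{d/2}$ as $h\to0$. For fixed $h$, all these events have positive limiting probability, so a vanishing additive term has no effect. $\square$

### S1.4 Proof of Theorem 4

#### Auxiliary Lemmas

**Lemma 4.** Let $N(t)=\sum_j\mathbf 1\{T_j\ge t\}$ for independent $T_j$, and let $m(t)=\mathbb EN(t)$. For $b\in(0,1)$, the variable $D=\sup_t[\,|N(t)-m(t)|-b\,m(t)]_+$ has mean bounded by a function of $b$ alone.

*Proof.* Break ties with independent uniforms, so that $m$ takes every value between zero and the number of terms. At a threshold where $m=k$, Bernstein's inequality gives
$$\mathbb P(|N-k|>bk+u)\le2e^{-b(bk+u)/3}.$$
Sum over integers $k$ and integrate over $u>0$. By monotonicity, intermediate thresholds add at most $2$ to the supremum. $\square$

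**Lemma 5** (Selective SeqStep+; [19, Theorem 3]). Fix a ranking and the marks of the non-null genes. Suppose the null marks are independent $\mathrm{Bernoulli}(\rho)$ variables. Report the unmarked genes up to the largest $k$ with $(1+M_k)/\max(U_k,1)\le b$. Then $\mathrm{FDR}\le b(1-\rho)/\rho$.

#### Proof of Theorem 4

**(a)** Let $R_j\ge1$ be the number of rejections when $\hat P_j$ is set to zero. It is independent of $\hat P_j$. Therefore
$$\mathrm{FDR}=\sum_{j\text{ null}}\mathbb E\,\frac{\mathbf 1\{\hat P_j\le qR_j/p\}}{R_j}\le\sum_{j\text{ null}}\Big(\frac{Cq}{p}+\eta\Big)\le Cq+p\eta .$$

**(b)** Let $m(t)$ and $\tilde m(t)$ be the expected numbers of null genes whose real and synthetic statistics, respectively, are at least $t$. Domination gives $m\le C\tilde m+p\eta$.

Apply Lemma 4 to both counts, obtaining $D$ and $\tilde D$. If $R=0$, then $V=0$. Otherwise, at most $qR$ synthetic statistics reach $\tau$, and so
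$$V\le(1+b)\,m(\tau)+D\le\frac{1+b}{1-b}\,C\,(qR+\tilde D)+2p\eta+D .$$
Choose $b$ with $(1+b)/(1-b)=1+\varepsilon$, and take expectations.

**(c)** Let $W$ be the matrix given to the parent, and let $G_j$ be the set on which domination holds for null gene $j$. Call a null gene *good* if $W_j\in G_j$. The probability that some unmarked null gene is not good is at most $p\eta$. It therefore suffices to bound the contribution of good genes to the FDR by $Cq$.

Condition on $W$, on any randomness in the parent, and on the marks of all genes other than the good ones. The ranking is then fixed. The good genes are marked independently, with probabilities
$$\rho_j=\frac{\lambda\bar f_{\theta_j}(W_j)}{\lambda\bar f_{\theta_j}(W_j)+(1-\lambda)f_{\theta_j}(W_j)}\ge\rho:=\frac{\lambda}{\lambda+C(1-\lambda)} .$$

Generate each such mark in two stages. With probability $(\rho_j-\rho)/(1-\rho)$, force the gene to be marked. Otherwise, mark it with probability $\rho$. Condition on the set of forced genes, which can never be reported.

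Lemma 5 now applies, with the remaining good genes as the nulls and $b=q\lambda/(1-\lambda)$. It gives the bound $b(1-\rho)/\rho=Cq$. $\square$
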